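# Lower Bounds For Gradient-Free Strongly Convex Optimization Above The Compatibility Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A function on $\mathbb R^d$ can be both $L$-smooth and $\mu$-strongly convex in $\ell_p$ only if $\kappa=L/\mu$ is at least $\Gamma_p=d^{|1-2/p|}$. Dorn et al. showed that $d+1$ exact values suffice at equality, and proved a lower bound in terms of $\kappa/\Gamma_p$. We determine the randomized exact-value complexity for every $p$, up to powers of $\log d$, when $\kappa\ge(1+\delta)\Gamma_p$ for a fixed $\delta>0$ and the error $\varepsilon$ is below a stated level. For $p\ge2$ and a minimizer of norm at most $R$, it is $d\min\{d,\sqrt\kappa,S\}\log(eS)$, where $S=\sqrt{LR^2/\varepsilon}$. Thus $\Gamma_p$ can be deleted from their bound for $p>2$; we show that it cannot for $p<2$. In $\ell_\infty$, at error a small multiple of $\mu R^2$, the cost rises from at most $d+1$ at $\kappa=d$ to $\widetilde\Theta(d^{3/2})$ at $\kappa=(1+\delta)d$. The lower bounds follow from a theorem for arbitrary norms under the analogous slack condition.

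## 1 Introduction

We count the exact function values needed to minimize an objective that is $L$-smooth and $\mu$-strongly convex in one given norm. In the Euclidean norm, accelerated random search uses $O(d\sqrt\kappa\log(1/\varepsilon))$ values (Nesterov and Spokoiny, 2017). Wu et al. (2026) prove a deterministic lower bound for bounded queries. Dorn et al. (2026) prove $\Omega(d\min\{d,\sqrt\kappa,S\})$ for randomized algorithms with unrestricted queries.

In other norms, smoothness and strong convexity constrain each other. Dorn et al. (Corollary O.1) show that the $\ell_p$ class is nonempty exactly when $\kappa\ge\Gamma_p$, that $d+1$ values suffice at equality, and that for $\varepsilon\le LR^2/(32\Gamma_p)$ the cost is

$$\Omega\Big(d\min\big\{d,\sqrt{\kappa/\Gamma_p},\,S/\sqrt{\Gamma_p}\big\}\Big).\tag{1}$$

They leave the sharp complexity open. Their transfer to arbitrary norms (their Theorem 3.1) does not settle it, because a function pulled back from a lower dimension is not strongly convex.

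Related work uses other oracles. Loginov et al. (2026) study gradient queries above a similar threshold, for Euclidean smoothness and $\ell_1$ strong convexity. Our instances have a few outlying eigenvalues. The cost of such eigenvalues for linear solvers is discussed by Amsel et al. (2026) and Dereziński et al. (2026).

**Contributions.** All results except Corollary 4.2 assume that $\kappa$ exceeds the threshold by a fixed factor $1+\delta$. Each holds in a stated accuracy window.

*Arbitrary norms.* For localization in a ball of the same norm, the Euclidean-image lower bound survives prescribed strong convexity. It loses powers of $\log d$, acquires a condition-number cap, and gains an accuracy logarithm (Theorem 2.1, Corollary 2.2).

*Matching $\ell_p$ rates.* For $p>2$, bound (1) improves by a polynomial factor of up to $\sqrt{\Gamma_p}$. For $p\le2$, it improves only by the accuracy logarithm. Upper bounds rule out any further gain beyond powers of $\log d$ (Theorem 4.1).

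*A jump at the threshold.* In $\ell_\infty$, an additive slack $\kappa-d=\Delta\in[1,d]$ already costs $\widetilde\Omega(\Delta^{3/2})$ values (Corollary 4.2).

**Table 1.** Known lower bounds and the results of this paper. Tildes hide powers of $\log(ed)$ and factors depending only on $\delta$.

| Class | Dorn et al. | This paper |
|---|---|---|
| $\ell_p$, $p\ge2$ | (1) | $\widetilde\Theta\big(d\min\{d,\sqrt\kappa,S\}\log(eS)\big)$ |
| $\ell_p$, $p\le2$ | (1) | $\widetilde\Theta\big(d\min\{d,\sqrt{\kappa/\Gamma_p},S/\sqrt{\Gamma_p}\}\log(eS)\big)$ |
| $\ell_\infty$, $\kappa=(1+\delta)d$, $\varepsilon=c_\delta\mu R^2$ | $\Omega(d)$ | $\widetilde\Theta(d^{3/2})$ |
| Any norm, image radius $r_m$ | Only for $\mu=0$ | $\widetilde\Omega\big(m\min\{m,r_m\sqrt\kappa,r_mS\}\log(er_mS)\big)$ |

## 2 Problem setting and the lower bound in an arbitrary norm

Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with dual norm $\|\cdot\|_*$. The objectives are the differentiable $f:\mathbb R^d\to\mathbb R$ satisfying

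$$\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|,\qquad f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac\mu2\|y-x\|^2$$

for all $x,y$, whose minimizer has $\|x^\star\|\le R$. Put $\kappa=L/\mu$ and $S=\sqrt{LR^2/\varepsilon}$.

We use the oracle model of Dorn et al. Queries and the output are arbitrary points, given by total Borel functions of a random seed and the earlier exact values. Let $\mathsf T_\varepsilon$ be the least worst-case budget with which some algorithm attains error at most $\varepsilon$, with probability at least $2/3$ on every objective.

The *compatibility threshold* $\Gamma$ is the least number for which some $P_0\succ0$ satisfies

$$\|x\|^2\le x^\top P_0x\le\Gamma\|x\|^2\qquad(x\in\mathbb R^d).$$

The class is nonempty exactly when $\kappa\ge\Gamma$. Indeed, $\mu x^\top P_0x/2$ is then a member, and conversely the Hessian of a mollified member supplies $P_0$. For $\ell_p$, we have $\Gamma=\Gamma_p$.

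An *$(m,g)$-certificate* is a pair of linear maps $Q:\mathbb R^d\to\mathbb R^m$ and $J:\mathbb R^m\to\mathbb R^d$ with

$$QJ=I_m,\qquad\|Qx\|_2\le\|x\|,\qquad\mathbb E\|J\theta\|^2\le g^{-2},$$

where $\theta$ is uniform on the Euclidean unit sphere of $\mathbb R^m$. Throughout, $\Lambda=\log(em)$.

**Theorem 2.1 (Strongly convex lower bound in any norm).** For each $\delta\in(0,1]$ there is $c_\delta>0$ with the following property. If $\kappa\ge(1+\delta)\Gamma$, the norm has an $(m,g)$-certificate, and $0<\varepsilon\le c_\delta g^2LR^2$, then

$$\mathsf T_\varepsilon\ge\frac{c_\delta\,m}{\Lambda^4}\min\Big\{\frac m{\Lambda^4},\,g\sqrt\kappa,\,gS\Big\}\Big(1+\frac{\log(gS)}\Lambda\Big).$$

Without the last factor, the bound holds on the quadratic subclass.

Let $r_m$ be the image radius of Dorn et al. for the unit ball. It is the largest $r$ such that some $Q:\mathbb R^d\to\mathbb R^m$ with $\|Qx\|_2\le\|x\|$ maps the unit ball onto a set containing the centered Euclidean ball of radius $r$.

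**Corollary 2.2 (Image radius).** Let $\kappa\ge(1+\delta)\Gamma$, $1\le m\le d$, and $0<\varepsilon\le c_\delta r_m^2LR^2/\log^2(ed)$. Then

$$\mathsf T_\varepsilon=\widetilde\Omega\big(m\min\{m,r_m\sqrt\kappa,r_mS\}\log(er_mS)\big).$$

*Proof.* Take an optimal $Q$ and a Borel lift $x(u)$ with $Qx(u)=u$ and $\|x(u)\|\le\|u\|_2/r_m$. For $\xi\sim N(0,I_m)$, put $J=\mathbb E[x(\xi)\xi^\top]$. Then $QJ=I$, and $J\xi$ is the projection of $x(\xi)$ onto the first Gaussian chaos. On square-integrable functions with values in a $d$-dimensional normed space, this projection has norm at most $K\log(ed)$, with $K$ universal (Pisier, 1989, Chapter 2). Hence $(Q,J)$ is a certificate with $g=r_m/(K\log(ed))$. ∎

## 3 Why a small slack makes exact queries expensive

Consider a quadratic in the $\ell_\infty$ class with Hessian $\mathsf H$. Averaging over sign vectors gives $\operatorname{tr}\mathsf H\le L$, and strong convexity gives $(\mathsf H^{-1})_{ii}\le1/\mu$. At $\kappa=(1+\delta)d$, the arithmetic and harmonic means of the eigenvalues therefore have ratio at most $1+\delta$. The Wishart matrices of Dorn et al. force about $dk$ queries when this ratio is about $k$, so they give only a linear bound here.

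The constraint still allows about $\sqrt d$ eigenvalues whose reciprocals sum to order $d$. We show that each of them costs almost $d$ queries.

Fix $K_0=10^8$ and $c_0=10^{-20}$. Let $\mathcal H=\mathcal H(m,N,\sigma,\tau)$ consist of the symmetric $m\times m$ matrices whose eigenvalues $0\le\lambda_1\le\dots\le\lambda_m$ satisfy

$$\lambda_1\le\tau,\qquad\sum_{j=2}^N\lambda_j^{-1}\le K_0N^2,\qquad1-3\sigma\le\lambda_{N+1}\le\lambda_m\le1+3\sigma.$$

**Theorem 3.1 (Outliers with a small inverse trace).** For each $\sigma\in(0,1/12]$ there are $K_\sigma,c_\sigma>0$ with the following property. Let $K_\sigma\Lambda^4\le N\le c_\sigma m/\Lambda^4$ and $0<\tau\le c_0/N^2$. Suppose a randomized algorithm makes $T$ adaptive linear measurements of $H$. If, for every $H\in\mathcal H$, it returns a unit vector $x$ with $x^\top Hx\le c_0/N^2$ with probability at least $1/5$, then $T\ge c_\sigma mN/\Lambda^3$.

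The proof uses matrices $H=I+\sigma G+VCV^\top$, where $G$ is Gaussian noise and $V$ is a hidden $m\times N$ Gaussian matrix. The block $C$ makes the Schur complement along $V$ a nearly square Wishart matrix.

First, we show that about $N^2$ directions of $C$ remain weakly measured (Appendix A). We then condition on everything else and dilate these directions about their posterior mean. The dilation has divergence of order $N^2$, so it pushes probability across the boundary of the positive-definite cone at that rate. An algorithm that has found and measured the bottom eigenvector makes this rate much smaller, which is a contradiction (Appendix B).

Appendix C places these matrices in an arbitrary norm. Appendix D nests the resulting quadratics to obtain the accuracy logarithm.

The divergence identity on an observation fiber and the first-entry argument for nested perturbations are adapted from Dorn et al. (their Lemma B.5 and Appendix E). Nearly square Wishart matrices, and the reduction from eigenvectors to linear systems, appear in Braverman et al. (2020). Low-rank signals hidden in Gaussian noise are used by Simchowitz (2018) and by Kacham and Woodruff (2023). Discarding the few well-learned directions parallels the decompositions used in lifting theorems (Göös et al., 2017).

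## 4 Matching rates in every coordinate norm

Put $\gamma_p=\Gamma_p$ for $p\le2$ and $\gamma_p=1$ for $p\ge2$.

**Theorem 4.1 (Minimax complexity in $\ell_p$).** Let $1\le p\le\infty$, $\kappa\ge(1+\delta)\Gamma_p$, and $0<\varepsilon\le c_\delta LR^2/(\gamma_p\log(ed))$. Uniformly in $p$,

$$\mathsf T_\varepsilon=\widetilde\Theta\Big(d\min\big\{d,\sqrt{\kappa/\gamma_p},\,S/\sqrt{\gamma_p}\big\}\log(eS)\Big).$$

*Proof.* For $p\le2$, the maps $Q=J=I$ form a $(d,\Gamma_p^{-1/2})$-certificate. For $p\ge2$, take $Q=\Gamma_p^{-1/2}I$ and $J=Q^{-1}$. Then

$$\mathbb E\|J\theta\|_p^2\le d\,\mathbb E\|\theta\|_\infty^2\le4\log(ed).$$

In both cases $\log(1/g)=O(\log(ed))$, so Theorem 2.1 gives the lower bound.

Proposition E.1 gives the upper bounds for the second and third terms of the minimum. For the first, pass to the Euclidean norm, which multiplies $LR^2$ by at most $d$. The cutting-plane method in Dorn et al. (their Appendix C.2) then uses $O(d^2\log(edS))$ values. ∎

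**Corollary 4.2 (Additive slack in $\ell_\infty$).** There is a universal $c>0$ such that, for $p=\infty$, $\kappa=d+\Delta$, $1\le\Delta\le d$, and $0<\varepsilon\le c\mu R^2$, we have $\mathsf T_\varepsilon=\widetilde\Omega(\Delta^{3/2})$.

*Proof.* Put $m=\lfloor\Delta\rfloor$ and $L'=\mu(\Delta+m)\ge2\mu m$. Let $f_0$ belong to the $\ell_\infty^m$ class with constants $L',\mu,R$. Then $f_0(x_1,\dots,x_m)+\frac\mu2\sum_{i>m}x_i^2$ belongs to the $\ell_\infty^d$ class, since $L'+\mu(d-m)=L$. Apply Theorem 4.1 in dimension $m$ with $\delta=1$. ∎

## 5 Conclusion and open questions

At any fixed factor above the compatibility threshold, the $\ell_p$ complexity is now known in dimension, conditioning, and accuracy, up to powers of $\log d$. We have not optimized these powers or the constants. At $p=2$ and moderate accuracy, the logarithm-free bound of Dorn et al. remains stronger.

The main open case is $\kappa/\Gamma_p\to1$. In $\ell_\infty$, Corollary 4.2 gives a superlinear cost once $\kappa-d\ge d^{2/3+\eta}$ for a fixed $\eta>0$. We do not know the smallest exponent at which this happens.

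## Guide to the appendices

Appendices A and B prove Theorem 3.1. Appendices C and D deduce Theorem 2.1. Appendix E gives the upper bounds.

**Notation.** The letter $K$ denotes a universal constant that may change between occurrences. Subscripts show the dependence of other constants. Matrix spaces carry the Frobenius inner product. For a subspace $F$, we write $P_F$ for its orthogonal projector and $\operatorname{Sym}(F)$ for the symmetric matrices with range in $F$.

## A Weakly measured directions of the hidden block

In Appendices A and B, fix $\sigma\in(0,1/12]$ and assume

$$K_\sigma\Lambda^4\le N\le c_\sigma m/\Lambda^4,\qquad m\le T\le c_\sigma mN/\Lambda^3.\tag{2}$$

We choose $K_\sigma$ large and $c_\sigma$ small after all other constants. In particular, $N$ and $m/N$ are as large as needed.

Let $\gamma$ be the law of an $m\times N$ matrix with independent $N(0,1/m)$ entries. Let $\gamma'$ be the law on $\operatorname{Sym}_m$ with density proportional to $\exp(-m\|G\|_F^2/2)$.

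A *policy* chooses orthonormal $B_1,\dots,B_T\in\operatorname{Sym}_m$, each a Borel function of the earlier answers

$$y_t=\langle B_t,\sigma G+VCV^\top\rangle.$$

Given $V$ and $y$, define $\mathcal A:\operatorname{Sym}_N\to\mathbb R^T$ by $(\mathcal AX)_t=\langle B_t,VXV^\top\rangle$. For fixed $(V,C)$ and $G\sim\gamma'$, adaptively chosen orthonormal coordinates of $G$ are independent $N(0,1/m)$ variables. Hence $y$ has density

$$\mathsf p_{V,C}(y)=\Big(\frac m{2\pi\sigma^2}\Big)^{T/2}\exp\Big(-\frac m{2\sigma^2}\|y-\mathcal AC\|_2^2\Big).\tag{3}$$

Let $k=k(V,y)$ count the eigenvalues of $\mathcal A^*\mathcal A$ that are at most $\vartheta=\sigma^2N/(1000m)$.

**Proposition A.1 (Many weak directions).** Fix a policy and $C\in\operatorname{Sym}_N$ with $\|C\|_{\rm op}\le3$. For $(V,G)\sim\gamma\otimes\gamma'$,

$$\Pr\big\{\|V\|_{\rm op}^2\le2,\ \|G\|_{\rm op}\le3,\ k<N^2/16\big\}\le5e^{-N^2\Lambda}.$$

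### A.1 Matrices that are typical for a transcript

Put $\beta^2=\eta\sigma^4/\Lambda$, where $\eta$ is a small universal constant, and put $\varrho=N\sqrt{\Lambda/m}$.

Fix $y$. Let $\mathcal S$ be spanned by the eigenvectors of $\sum_tB_t^2$ with eigenvalues above $\beta^2m/\Lambda$. This matrix has trace $T$, so $\dim\mathcal S\le T\Lambda/(\beta^2m)$. Set

$$B_t'=P_{\mathcal S^\perp}B_tP_{\mathcal S^\perp},\qquad\mathcal B(Y)=(\langle B_t',Y\rangle)_{t\le T}.$$

Then $\|\mathcal B(Y)\|_2\le\|Y\|_F$, $\mathcal B(Y^\top)=\mathcal B(Y)$, and $\sum_t(B_t')^2\preceq(\beta^2m/\Lambda)I$.

Let $\mathcal Z_y$ be the compact set of $Z\in\mathbb R^{m\times N}$ with $\|Z\|_F\le3\sqrt N$ such that, for all $D\in\mathbb R^{m\times N}$ and $X\in\operatorname{Sym}_N$,

$$\|\mathcal B(ZD^\top)\|_2\le120\beta\|D\|_F,\qquad\|\mathcal B(ZXZ^\top)\|_2\le\frac{|\operatorname{tr}X|+120\beta N\|X\|_{\rm op}}{\sqrt m}.\tag{4}$$

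**Lemma A.2.** For every $y$, $\gamma(\mathcal Z_y)\ge1/2$.

*Proof.* For $Z\sim\gamma$, the map $\mathcal T_Z:D\mapsto\mathcal B(ZD^\top)$ is a centered Gaussian matrix of size $T\times mN$. It satisfies

$$\mathbb E\|\mathcal T_ZD\|_2^2=\frac1m\sum_t\|B_t'D\|_F^2\le\frac{\beta^2}\Lambda\|D\|_F^2,\qquad\mathbb E\|\mathcal T_Z^*v\|_F^2\le\frac Nm\|v\|_2^2\le\frac{\beta^2}\Lambda\|v\|_2^2.$$

A centered Gaussian $n_1\times n_2$ matrix $Y$ has $\mathbb E\|Y\|_{\rm op}\le\sqrt{2v_0\log(n_1+n_2)}$, where $v_0$ is the larger operator norm of $\mathbb EYY^\top$ and $\mathbb EY^\top Y$ (Tropp, 2015, Theorem 4.1.1). Thus $\mathbb E\|\mathcal T_Z\|_{\rm op}\le2\beta$.

Next, $\mathbb EZXZ^\top=(\operatorname{tr}X)I/m$ has Frobenius norm $|\operatorname{tr}X|/\sqrt m$. Let $Z'$ be an independent copy of $Z$. The matrices $Z_\pm=(Z\pm Z')/\sqrt2$ are independent with law $\gamma$, and

$$ZXZ^\top-Z'XZ'^\top=Z_+XZ_-^\top+Z_-XZ_+^\top.$$

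Jensen's inequality gives, with suprema over $\|X\|_{\rm op}\le1$,

$$\mathbb E\sup_X\|\mathcal B(ZXZ^\top-\mathbb EZXZ^\top)\|_2\le2\,\mathbb E\sup_X\|\mathcal T_{Z_+}(Z_-X)\|_2.$$

The last supremum is at most twice the maximum over a $1/2$-net with at most $5^{N^2}$ points. Given $Z_+$, each term is $\|\mathcal T_{Z_+}\|_{\rm op}$-Lipschitz in $Z_-$. Its second moment is at most $m^{-1}\sum_t\|B_t'Z_+\|_F^2$, whose mean is at most $TN/m^2$. By Gaussian concentration and (2), the display is at most

$$4\Big(\frac{\sqrt{TN}}m+2\beta\sqrt{\frac{2N^2\log5}m}\Big)\le\frac{20\beta N}{\sqrt m}.$$

By Markov's inequality, the three conditions defining $\mathcal Z_y$ fail with total probability at most $1/9+1/60+1/6$. ∎

### A.2 Distance from the typical set

For a subspace $F\subseteq\mathbb R^N$, define

$$e(F)=\min_{Z\in\mathcal Z_y}\|(V-Z)P_F\|_F,\qquad C_F=C-P_{F^\perp}CP_{F^\perp}.$$

**Lemma A.3.** Outside an event of probability $5e^{-N^2\Lambda}$, the conditions $\|V\|_{\rm op}^2\le2$ and $\|G\|_{\rm op}\le3$ imply

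$$e(\mathbb R^N)^2\le\frac{K(T+N^2)\Lambda}m,\qquad e(F)\le\frac2\sigma\|\mathcal AC_F\|_2+6\varrho\quad\text{for all }F.\tag{5}$$

*Proof.* Put $u=3N^2\Lambda$ and fix $F$. Let $\mathsf p'$ be a conditional density for $y$ that depends on $V$ only through $VP_{F^\perp}$. Under $\gamma(dV)\mathsf p'(y)\,dy$, the matrix $VP_F$ is independent of $y$.

A standard Gaussian vector $\xi$ satisfies $\mathbb E\exp(\operatorname{dist}(\xi,\mathcal U)^2/4)\le1/\Pr\{\xi\in\mathcal U\}$ for every closed set $\mathcal U$ (Maurey, 1991). By Lemma A.2, under the true law,

$$\mathbb E\big[\exp(m\,e(F)^2/4)\,\mathsf p'(y)/\mathsf p_{V,C}(y)\big]\le2.$$

So, except with probability $2e^{-u}$,

$$m\,e(F)^2/4\le\log\big(\mathsf p_{V,C}(y)/\mathsf p'(y)\big)+u.\tag{6}$$

For $F=\mathbb R^N$, let $\mathsf p'$ be the standard normal density. The logarithm is at most $T\log(\sqrt m/\sigma)+\|y\|_2^2/2$, and the norm conditions give $\|y\|_2^2\le40m\le40T$. This proves the first bound.

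For general $F$, take $\mathsf p'=\mathsf p_{V,C-C_F}$. Put $v=(\sqrt m/\sigma)\mathcal AC_F$ and $\xi_t=\sqrt m\langle B_t,G\rangle$. The logarithm in (6) equals $\|v\|_2^2/2+\langle v,\xi\rangle$. Since $v_t$ is determined by $V$ and the earlier answers, $\mathbb E\exp(\langle v,\xi\rangle-\|v\|_2^2/2)=1$. The logarithm is therefore at most $\|v\|_2^2+u$, except with probability $e^{-u}$. Then (6) gives $e(F)\le(2/\sigma)\|\mathcal AC_F\|_2+5\varrho$.

Take a union bound over a $1/m$-net of the orthogonal projectors in operator norm. It has at most $(3m)^{N^2}\le e^{2N^2\Lambda}$ elements. Passing to the nearest element changes $e(F)$ by at most $5\sqrt N/m$ and $\|\mathcal AC_F\|_2$ by at most $12\sqrt N/m$. One further $\varrho$ absorbs both errors. ∎

### A.3 Proof of Proposition A.1

Assume (5) and the norm conditions. The remaining argument is deterministic.

Let $F\subseteq(V^\top\mathcal S)^\perp$, let $Z$ attain $e(F)$, and put $D=(V-Z)P_F$. Remove from $F$ the right singular directions of $D$ with singular value above $\beta$, and call the remainder $F'$. At most $e(F)^2/\beta^2$ dimensions are removed.

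Since $P_{\mathcal S}VP_F=0$, every $X\in\operatorname{Sym}(F')$ satisfies

$$\mathcal AX=\mathcal B(VXV^\top)=\mathcal B(ZXZ^\top)+2\mathcal B(Z(DX)^\top)+\mathcal B(DXD^\top).$$

Also $\|DXD^\top\|_F\le\beta e(F)\|X\|_{\rm op}$. Hence (4) gives

$$\|\mathcal AX\|_2\le\frac{|\operatorname{tr}X|}{\sqrt m}+K\beta\,(e(F)+\varrho)\|X\|_{\rm op}\qquad(X\in\operatorname{Sym}(F')).\tag{7}$$

Define decreasing subspaces by

$$F_0=(V^\top\mathcal S)^\perp,\qquad F_{j+1}=\{x\in F_j':Cx\in F_j'\},\qquad e_j=e(F_j).$$

The range of $C_{F_{j+1}}$ lies in $F_{j+1}+CF_{j+1}\subseteq F_j'$, and its operator norm is at most $6$. For small $\eta$, (5) and (7) yield

$$e_{j+1}\le\frac2\sigma\big(6\varrho+6K\beta(e_j+\varrho)\big)+6\varrho\le\frac{e_j}2+\frac{13\varrho}\sigma.$$

Thus $e_j\le2^{-j}e_0+26\varrho/\sigma$. Put $\ell=\lceil\Lambda\rceil$. Since $0\in\mathcal Z_y$, we have $e_0\le e(\mathbb R^N)\le2\sqrt N$, and so $e_\ell\le27\varrho/\sigma$.

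Let $R_j$ be the subspace removed from $F_j$. Because $F_{j+1}^\perp=F_j'^\perp+CF_j'^\perp$,

$$F_\ell'^\perp\subseteq\sum_{i=0}^\ell C^i\big(V^\top\mathcal S+R_0+\dots+R_\ell\big).$$

By the first bound in (5), and then by (2),

$$\dim F_\ell'^\perp\le\frac{\ell+1}{\beta^2}\Big(\frac{T\Lambda}m+\sum_{j\le\ell}e_j^2\Big)\le\frac{K(T\Lambda^3+N^2\Lambda^4)}{\eta\sigma^6m}\le\frac N2.$$

Hence $\operatorname{Sym}(F_\ell')$ has dimension at least $N^2/8$. A standard Gaussian element $X$ of this space has $\mathbb E(\operatorname{tr}X)^2\le N$ and $\mathbb E\|X\|_{\rm op}^2\le KN$. For small $\eta$ and large $N$, (7) gives

$$\mathbb E\|\mathcal AX\|_2^2\le\frac{2N+K\eta\sigma^2N^3}m\le\frac{\vartheta N^2}{16}.$$

The left side is the trace of the compression of $\mathcal A^*\mathcal A$ to $\operatorname{Sym}(F_\ell')$. At least $N^2/16$ eigenvalues of this compression are therefore at most $\vartheta$. The min–max principle gives $k\ge N^2/16$. ∎

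## B Proof of the spectral lower bound

### B.1 The prior

Under $\mathbb P_0$, let $V\sim\gamma$, $G\sim\gamma'$, and $A$ be independent. Here $A$ has density $\nu(A)=\nu_0e^{-36N\operatorname{tr}A}$ on the positive-definite $N\times N$ matrices. Equivalently, $72NA$ is Wishart with $N+1$ degrees of freedom.

For $V$ of full column rank and $M\succ0$, define the Schur complement

$$\Sigma_V(M)=(V^\top M^{-1}V)^{-1}=\min\{Y^\top MY:V^\top Y=I_N\}.$$

The minimum is in the positive-semidefinite order, so $\operatorname{tr}\Sigma_V$ is concave. Write $[t]$ for $t$ clipped to $[0,1]$. When $I/2\preceq V^\top V\preceq2I$ and $\|G\|_{\rm op}<3$, set

$$M=I+\sigma G,\qquad C=A-\Sigma_V(M),\qquad H=M+VCV^\top,$$

$$\chi=\big[3-\|G\|_{\rm op}\big]\,\big[-4\lambda_{\max}(C)\big]\,\big[\lambda_1(H)/\tau\big].$$

Otherwise set $\chi=0$. The prior is $d\mathbb P=\chi\,d\mathbb P_0/\mathbb E_0\chi$. Let $\mathcal E=\{\chi>0,\ \lambda_1(H)\le\tau\}$ be its boundary layer.

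**Lemma B.1 (Properties of the prior).**

(a) On $\{\chi>0\}$, we have $-\frac52I\preceq C\preceq0$, $\ 0\prec H\preceq(1+3\sigma)I$, and $\Sigma_V(H)=A$.

(b) $\mathbb P_0(\mathcal E)\le144N^2\tau$ and $\mathbb P_0(\mathcal E\cap\{H\notin\mathcal H\})\le144N^2\tau\cdot144/K_0$.

(c) $\mathbb E_0\chi\ge1/2$, and $\mathbb Ek\ge N^2/32$ for every policy.

*Proof.* Put $U=M^{-1/2}V$. The eigenvalues of $U^\top U=\Sigma_V(M)^{-1}$ lie in $[2/5,8/3]$, and

$$H=M^{1/2}\big(I-P_{\operatorname{range}U}+UAU^\top\big)M^{1/2}\succ0.$$

The variational formula gives $\Sigma_V(H)=\Sigma_V(M)+C=A$. Part (a) follows.

Whenever $C\preceq0$, we also have $UAU^\top\preceq P_{\operatorname{range}U}$. The factorization and eigenvalue interlacing then give

$$\lambda_j(H)\ge\tfrac34\cdot\tfrac25\lambda_j(A)\ge\tfrac14\lambda_j(A)\quad(j\le N),\qquad\lambda_{N+1}(H)\ge1-3\sigma.\tag{8}$$

In the variables $\lambda_1(A)$ and $t_j=\lambda_j(A)-\lambda_1(A)$, $2\le j\le N$, the eigenvalue density is proportional to

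$$e^{-36N^2\lambda_1(A)}\prod_jt_je^{-36Nt_j}\prod_{i<j}(t_j-t_i).$$

So $\lambda_1(A)$ is exponential with rate $36N^2$ and is independent of the gaps. The numbers $72Nt_j$ have the eigenvalue law of a Wishart matrix of order $N-1$ with $N+2$ degrees of freedom. The inverse of that matrix has mean $I/2$, so $\mathbb E_0\sum_jt_j^{-1}\le36N^2$.

By (8), the event $\mathcal E$ implies $\lambda_1(A)\le4\tau$. If also $H\notin\mathcal H$, then $4\sum_jt_j^{-1}>K_0N^2$. Independence and Markov's inequality prove (b).

For large $N$ and $m/N$, standard Gaussian norm bounds give probability at least $0.9$ to each of

$$I/2\preceq V^\top V\preceq2I,\qquad\|G\|_{\rm op}\le2,\qquad\|A\|_{\rm op}\le1/8.$$

On these events $C\preceq-I/4$, and $\chi=1$ unless $\lambda_1(A)\le4\tau$. Hence $\mathbb E_0\chi\ge1/2$.

For fixed $(V,G)$, the map $A\mapsto C$ is a translation. Also $\nu_0\operatorname{vol}\{0\preceq A\preceq\frac52I\}\le e^{90N^2}$, because $\nu$ has mass one. The $\mathbb P$-law of $(V,G,C)$ is therefore at most $2e^{90N^2}$ times the product of $\gamma$, $\gamma'$, and the uniform law on $\{-\frac52I\preceq C\preceq0\}$. For large $m$, Proposition A.1 gives

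$$\mathbb P\{k<N^2/16\}\le10e^{(90-\Lambda)N^2}\le1/2.\qquad∎$$

### B.2 Dilation of the weak directions

**Lemma B.2 (Dilation inequality).** For every policy there is a random matrix $\bar H$ such that, almost surely on $\{\chi>0\}$, we have $\|H-\bar H\|_{\rm op}\le5/4$ and $\langle B_t,H-\bar H\rangle=0$ for all $t$. Moreover,

$$\mathbb Ek\le\frac{N^2}{160}+32+\frac2\tau\,\mathbb E_0\Big[\mathbf 1_{\mathcal E}\max_z|z^\top(H-\bar H)z|\Big],$$

where $z$ ranges over the unit eigenvectors for $\lambda_1(H)$.

*Proof.* Complete $B_1,\dots,B_T$ to an orthonormal basis of $\operatorname{Sym}_m$, measurably in $y$. Let $\zeta$ list the remaining coordinates of $G$. Then

$$G=\sigma^{-1}\sum_{t\le T}(y-\mathcal AC)_tB_t+\sum_{t>T}\zeta_tB_t.$$

For fixed $(V,y,\zeta)$, both $G$ and $H$ are thus affine in $C$, and each $\langle B_t,H\rangle$ with $t\le T$ is constant.

The $\mathbb P$-law of $(V,C,G)$ has density proportional to $\chi\,\nu(\Sigma_V(H))$ with respect to $\gamma(dV)\,dC\,\gamma'(dG)$. For fixed $(V,C)$ and $G\sim\gamma'$, the vector $y$ has density (3), and $\zeta$ is an independent $N(0,I/m)$ vector. The conditional density of $C$ given $(V,y,\zeta)$ is therefore proportional to $\chi e^{-\Phi_1-\Phi_2}$, where

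$$\Phi_1=\frac m{2\sigma^2}\|y-\mathcal AC\|_2^2,\qquad\Phi_2=36N\big(\operatorname{tr}C+\operatorname{tr}\Sigma_V(I+\sigma G)\big).$$

Condition further on the components of $C$ along the eigenvectors of $\mathcal A^*\mathcal A$ with eigenvalue above $\vartheta$. This leaves an affine space of dimension $k$. Write $\mathbb E'$ for expectation on it, and $\bar C,\bar G,\bar H$ for the corresponding means. The first assertions follow from Lemma B.1(a).

On this space, $\chi$ is Lipschitz with compact convex support, and $\Phi_1,\Phi_2$ are smooth near the support. Let $\partial$ denote differentiation along $C-\bar C$, so that $\partial G=G-\bar G$ and $\partial H=H-\bar H$. This vector field has divergence $k$, and $\partial\chi=0$ almost everywhere on $\{\chi=0\}$. Integration by parts gives

$$k=\mathbb E'\partial\Phi_1+\mathbb E'\partial\Phi_2-\mathbb E'[\partial\chi/\chi].$$

Since $C-\bar C$ is centered and has operator norm at most $5/2$,

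$$\mathbb E'\partial\Phi_1=\frac m{\sigma^2}\mathbb E'\|\mathcal A(C-\bar C)\|_2^2\le\frac{m\vartheta}{\sigma^2}\cdot\frac{25N}4=\frac{N^2}{160}.$$

Concavity gives $\partial\Phi_2\le\Phi_2(C)-\Phi_2(\bar C)$. By Jensen's inequality, $\mathbb E'\partial\Phi_2\le0$.

The derivatives of the three factors of $\chi$ are bounded in absolute value by

$$6,\qquad10,\qquad\tau^{-1}\mathbf 1_{\{\lambda_1(H)\le\tau\}}\max_z|z^\top(H-\bar H)z|.$$

Average over the conditioning and use $\mathbb E[|\partial\chi|/\chi]\le2\,\mathbb E_0[|\partial\chi|\mathbf 1_{\{\chi>0\}}]$. ∎

### B.3 Proof of Theorem 3.1

Run the algorithm $62$ times, measure $x^\top Hx$ for each output, and keep the best. The failure probability is then at most $10^{-6}$ on each $H\in\mathcal H$. Orthonormalize the measurements, replace redundant ones by new directions, and pad to at least $m$ measurements.

Suppose the original budget is below a sufficiently small multiple of $mN/\Lambda^3$. Then (2) holds. Each seed defines a policy whose measurements span a space containing $xx^\top$.

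On a successful run with $H\in\mathcal H$,

$$1-\langle x,z\rangle^2\le\frac{x^\top Hx}{\lambda_2(H)}\le K_0c_0=10^{-12}.$$

The matrix $zz^\top-xx^\top$ has nuclear norm $2\sqrt{1-\langle x,z\rangle^2}$, and $x^\top(H-\bar H)x=0$. Thus $|z^\top(H-\bar H)z|\le3\cdot10^{-6}$. In every other case this quantity is at most $5/4$.

Insert these bounds in Lemma B.2 and average over the seed. Lemma B.1 gives

$$\frac{N^2}{32}\le\frac{N^2}{160}+32+288N^2\Big(3\cdot10^{-6}+\frac54\Big(10^{-6}+\frac{144}{K_0}\Big)\Big)\le\frac{N^2}{100}+32.$$

This is false for $N\ge40$. ∎

## C Hard quadratics in an arbitrary norm

Assume the hypotheses of Theorem 2.1. Define the known form

$$W=(1+\delta/4)\mu P_0+(\delta/8)LQ^\top Q,\qquad w(x)=x^\top Wx.$$

Since $\mu\Gamma\le L/(1+\delta)$,

$$(1+\delta/4)\mu\|x\|^2\le w(x)\le(1-\delta/4)L\|x\|^2.\tag{9}$$

Put $J_0=J(J^\top WJ)^{-1/2}$ and $Q_0=J_0^\top W$. Then $W^{1/2}J_0$ is an isometry. In particular, $Q_0J_0=I$, $\ Q_0^\top Q_0\preceq W$, and $J_0J_0^\top\preceq W^{-1}$.

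We have $J^\top WJ\succeq(\delta L/8)I$, and every contraction is an average of orthogonal matrices. Convexity therefore gives

$$\mathbb E\|J_0\theta\|^2\le s^2:=\frac8{\delta Lg^2}.\tag{10}$$

Let $c_1=14000^{-2}$. For an integer $N\ge1$, put $\tau=c_0c_1/(4N^2)$. Let $\mathcal Q_N$ consist of the quadratics $q(x)=h(x)/2-b^\top x$, with $h(x)=x^\top\mathsf Hx$ and minimizer $x_q$, such that

$$(1+\tfrac\delta{12})\mu\|x\|^2\le h(x)\le(1-\tfrac\delta{12})L\|x\|^2,\qquad\tau W\preceq\mathsf H\preceq2W,\tag{11}$$

$$h(x_q)\le1,\qquad\|x_q\|^2\le s^2/\tau.\tag{12}$$

The target set $\Omega_q=\{x:h(x-x_q)\le c_1\}$ is a sublevel set of $q$. Let $T_N$ be the least number of values with which some algorithm returns a point of $\Omega_q$, with probability at least $1/4$ for every $q\in\mathcal Q_N$.

**Proposition C.1.** For every $N$, $T_N>m/2$. If $K_\delta\Lambda^4\le N\le c_\delta\min\{m/\Lambda^4,g\sqrt\kappa\}$, then $T_N\ge c_\delta mN/\Lambda^3$.

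*Proof.* Given $\widetilde H\succ0$ of order $m$ and $\widetilde b\in\mathbb R^m$, set

$$\mathsf H=W+Q_0^\top(\widetilde H-I)Q_0,\qquad b=Q_0^\top\widetilde b,\qquad u^\star=\widetilde H^{-1}\widetilde b.$$

Then

$$\mathsf H^{-1}=W^{-1}+J_0(\widetilde H^{-1}-I)J_0^\top,\qquad x_q=J_0u^\star,\qquad h(x_q)=\widetilde b^\top\widetilde H^{-1}\widetilde b.$$

Below, $\xi\sim N(0,I_m)$.

*Dimension baseline.* Take $\widetilde H=I$ and $\widetilde b=\xi/(10\sqrt m)$. By (9), (10), and Markov's inequality, $q\in\mathcal Q_N$ with probability at least $0.98$. Each value is one linear measurement of $\xi$. After at most $m/2$ values, a standard Gaussian component of dimension $n\ge m/2$ remains unobserved. Anderson's inequality and the Chernoff bound limit the success probability to

$$\Pr\{\chi_n^2\le200c_1n\}\le(200ec_1)^{1/2}<0.98/4.$$

Hence $T_N>m/2$.

*Reduction.* Let $\sigma=\delta/100$ and $H\in\mathcal H(m,N,\sigma,\tau)$. Draw a Haar orthogonal matrix $O$, independent of $\xi$. With $\ell=\lceil\Lambda\rceil$, put

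$$\widetilde H=O(H+\tau I)O^\top,\qquad\widetilde b=\sqrt{\tau/300}\;O(I-H)^\ell\xi.$$

Computing $\widetilde b$ takes $\ell m$ linear measurements of $H$. Afterwards, each value of $q$ takes one. Let $z_j$ be the images under $O$ of orthonormal eigenvectors of $H$. Each $z_j$ is uniform on the sphere.

*Regularity.* For large $K_\delta$ we have $\tau\le\sigma$, so $\tau W\preceq\mathsf H\preceq(1+4\sigma)W$. This gives all of (11) except its first inequality. Next,

$$\widetilde H^{-1}-I\preceq4\sigma I+\sum_{j\le N}\frac{z_jz_j^\top}{\lambda_j+\tau}.$$

Consequently, for every $v\in\mathbb R^d$,

$$v^\top\mathsf H^{-1}v\le\Big(\frac{1+4\sigma}{(1+\delta/4)\mu}+\sum_{j\le N}\frac{\|J_0z_j\|^2}{\lambda_j+\tau}\Big)\|v\|_*^2.$$

The first term is at most $(1-\delta/6)/\mu$. The sum has mean at most $s^2(\tau^{-1}+K_0N^2)\le2s^2/\tau$. With probability at least $0.99$, it is at most $200s^2/\tau$. This is at most $\delta/(12\mu)$ because $N\le c_\delta g\sqrt\kappa$. Convex conjugation then gives the first inequality of (11).

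*Localization.* The eigenvalues beyond the $N$th satisfy $|1-\lambda_j|\le1/4$, so

$$\mathbb Eh(x_q)\le\frac\tau{300}\big(\tau^{-1}+K_0N^2+2m\,16^{-\ell}\big)\le\frac1{100}.$$

The law of $u^\star$ is rotation invariant, and $\|u^\star\|_2^2\le h(x_q)/\tau$. By (10), $\mathbb E\|x_q\|^2\le s^2/(100\tau)$. Hence (12) holds with probability at least $0.98$.

*Decoding.* With probability at least $0.99$, we have $|\langle O\xi,z_1\rangle|\ge1/100$. Since $(1-\lambda_1)^\ell\ge1/2$ and $\lambda_1+\tau\le2\tau$, this implies

$$\|u^\star\|_2\ge\frac1{400\sqrt{300\tau}}\ge2\sqrt{c_1/\tau}.$$

For $x\in\Omega_q$, the vector $u=Q_0x$ satisfies $(u-u^\star)^\top\widetilde H(u-u^\star)\le c_1$. It follows that $\|u\|_2\ge\sqrt{c_1/\tau}$ and $u^\top\widetilde Hu\le4$. The Rayleigh quotient of $H$ at $O^\top u$ is therefore at most $4\tau/c_1=c_0/N^2$.

The whole procedure succeeds with probability at least $0.96/4>1/5$. Theorem 3.1 gives $T_N+\ell m\ge c_\sigma mN/\Lambda^3$. For large $K_\delta$, the term $\ell m$ is at most half the right side. ∎

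## D Nested quadratics and the accuracy logarithm

### D.1 One level

**Lemma D.1 (Compactly supported copy).** Let $N\le m$. There are $a\in(0,1]$ and $\rho\in[e^{-K_\delta\Lambda},1/2]$ such that every $q\in\mathcal Q_N$ has an associated $C^\infty$ function $\psi_q$ with these properties.

(a) The support of $\psi_q$ and the set $a\Omega_q$ lie in $\{w\le1/4\}$.

(b) The function $w/2+\psi_q$ is $L$-smooth and $\mu$-strongly convex.

(c) The ellipsoid $\{w(x-ax_q)\le\rho^2\}$ lies in $a\Omega_q$. On it, $w/2+\psi_q$ equals $w(x-ax_q)/2$ plus a constant.

(d) Outside $a\Omega_q$, the value $\psi_q(x)$ is a known Borel function of $x$, $q(x/a)$, and $q(-x/a)$.

*Proof.* Let $\alpha\le1/8$ be a small universal multiple of $\delta$. Let $n$ be the least integer with $(1-\alpha)^{n-1}\le\alpha\tau$, so that $n\le K_\delta\Lambda$. Define

$$h_i=(1-\alpha)^iw+\big(1-(1-\alpha)^i\big)h\quad(0\le i<n),\qquad h_n=h.$$

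We have $|h-w|\le w$ and $h_{i-1}\ge\max\{(1-\alpha)^{i-1},\tau\}w$. Thus $|h_i-h_{i-1}|\le2\alpha\min\{h_i,h_{i-1}\}$.

Fix a smooth $\varphi$ equal to one on $(-\infty,1]$ and zero on $[2,\infty)$. Set

$$\Psi_+=\frac{h_0}2+\frac12\sum_{i=1}^n\varphi(8^ih_{i-1})\,(h_i-h_{i-1}).$$

Each cutoff is supported in the interior of the set where the preceding one equals one. Near any point, $\Psi_+$ is therefore $h_{i-1}/2$ plus the $i$th summand, for some $i$. In coordinates where $h_{i-1}$ is Euclidean, this summand has Hessian norm at most $K\alpha$, independently of scale and dimension. The Hessian form of $\Psi_+$ thus lies between $(1\pm K\alpha)h_{i-1}$.

Put $a_0=8^{-n-1}$. Then $\Psi_+=w/2$ on $\{w\ge1/4\}$, and $\Psi_+=h/2$ on $\{h\le a_0\}\subseteq\{w\le1/8\}$. Define $\Psi_-$ in the same way from the reversed sequence. It equals $h/2$ on $\{h\ge1/4\}$ and $w/2$ on $\{w\le a_0\}$.

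With $a=\alpha\sqrt{a_0}$, define $\psi_q$ by

$$\frac{w(x)}2+\psi_q(x)=\Psi_+(x)-\varphi\Big(\frac{4h(x)}{a_0}\Big)a\,b^\top x+c_1a^2\Big(\Psi_--\frac h2\Big)\Big(\frac{x-ax_q}{a\sqrt{c_1}}\Big).$$

The second term is supported where $\Psi_+=h/2$. Since $b^\top\mathsf H^{-1}b\le1$, its Hessian form lies between $\pm K\alpha h$. On $\{h\le a_0/4\}$, which contains $a\Omega_q$, the first two terms sum to $h(x-ax_q)/2$ plus a constant. The third term is supported in the interior of $a\Omega_q$, where it replaces this quadratic by a rescaled $\Psi_-$.

Every Hessian form is therefore within a factor $1\pm K\alpha$ of a convex combination of $h$ and $w$. By (9) and (11), taking $K\alpha\le\delta/24$ proves (b). Parts (a) and (c) hold with $\rho^2=c_1a^2a_0$. For (d), the first two terms depend on $q$ only through $h(x)$ and $b^\top x$, which the two stated values determine. ∎

### D.2 Proof of Theorem 2.1

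Put $\Xi=\min\{m/\Lambda^4,g\sqrt\kappa,gS\}$ and $N=\max\{1,\lfloor c_\delta\Xi\rfloor\}$. Use the second bound of Proposition C.1 if $N\ge K_\delta\Lambda^4$, and the first otherwise. In both cases,

$$T_N\ge c_\delta'\,m\,\Xi/\Lambda^4.$$

*One quadratic.* Let $r=R\sqrt\tau/s$. For $q\in\mathcal Q_N$, the function $r^2q(x/r)$ belongs to the objective class. Our choice of $N$ and the accuracy window give $2\varepsilon\le c_1r^2$. Every $\varepsilon$-minimizer then lies in $r\Omega_q$. Hence $\mathsf T_\varepsilon\ge T_N$, already on quadratics.

*Many levels.* Put $n=\lfloor c_\delta\log(gS)/\Lambda\rfloor$. It remains to prove $\mathsf T_\varepsilon\ge nT_N/8$ when $n\ge1$.

Let $\rho_j=r\rho^j/2$. For small $c_\delta$, the bounds $N\le m$ and $\rho\ge e^{-K_\delta\Lambda}$ give $\varepsilon<\rho_n^2/2$. Given $q_1,\dots,q_n\in\mathcal Q_N$, set $o_0=0$, $\ o_j=o_{j-1}+\rho_{j-1}ax_{q_j}$, and

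$$f(x)=\frac{w(x)}2+\sum_{j=1}^n\rho_{j-1}^2\,\psi_{q_j}\Big(\frac{x-o_{j-1}}{\rho_{j-1}}\Big).$$

Define $E_j=\{w(x-o_j)\le\rho_j^2\}$ and $\Omega_j=o_{j-1}+\rho_{j-1}a\Omega_{q_j}$. Lemma D.1 gives $E_j\subseteq\Omega_j\subseteq E_{j-1}$. By induction, the sum through level $j$ equals $w(x-o_j)/2$ plus a constant on $E_j$. The next perturbation is supported in the interior of $E_j$.

Hence $f$ is $L$-smooth and $\mu$-strongly convex. Its minimizer is $o_n$, and $\|o_n\|\le2\rho_0s/\sqrt\tau=R$. By convexity, every $\varepsilon$-minimizer lies in $E_n$.

*First entries.* Fix a successful algorithm with budget $T$, and regard its output as query $T+1$. Let $t_j$ be the index of its first query in $\Omega_j$, with $t_0=1$. Put $u=\max\{1,\lfloor(T_N-1)/2\rfloor\}$, so that $u\ge T_N/4$. Call level $j$ *fast* if $t_j<\infty$ and $t_j-t_{j-1}<u$.

We choose the $q_j$ in order. With $q_1,\dots,q_{j-1}$ fixed, consider this algorithm for an unknown $q_j$.

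1. Simulate the run until query $t_{j-1}$ is proposed. This needs no values of $q_j$.
2. Answer that query and the next $u-1$ by the formula in Lemma D.1(d), stopping if the run ends.
3. Among the corresponding points $(x-o_{j-1})/(a\rho_{j-1})$, return the one with the least value of $q_j$.

When $u=1$, the single point is returned without evaluation. The algorithm thus always uses fewer than $T_N$ values.

The simulation is exact until query $t_j$ is proposed, whatever the deeper levels are. So the algorithm succeeds whenever level $j$ is fast. By the definition of $T_N$, some $q_j\in\mathcal Q_N$ makes this probability less than $1/4$. Fix that $q_j$.

For the resulting $f$, at least half of the levels are fast with probability at most $1/2$. With probability at least $2/3$, we have $t_n\le T+1$. Some run therefore reaches $\Omega_n$ with more than $n/2$ levels that are not fast. It follows that $T\ge un/2\ge nT_N/8$. ∎

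## E Upper bounds

We use linear coupling (Allen-Zhu and Orecchia, 2017) with random directions, as in Gorbunov et al. (2022). Only the directions change. Related bounds through the Hessian trace are due to Yue et al. (2023).

Let $a_p=\Gamma_p$ for $p\ge2$, and $a_p=e^2\log(ed)$ for $p<2$.

**Proposition E.1.** In $\ell_p$, for $\kappa\ge\Gamma_p$ and $\varepsilon>0$,

$$\mathsf T_\varepsilon\le K\Big(1+d\sqrt{a_p/\Gamma_p}\,\min\big\{S,\ \sqrt\kappa\log(e+\mu R^2/\varepsilon)\big\}\Big).$$

*Proof.* Let $\|\cdot\|_\circ$ be the $\ell_{\min\{p,2\}}$ norm. There is a differentiable $\omega$, one-strongly convex in this norm, with $0\le\omega(x)\le a_p\|x\|_p^2/2$. For $p\ge2$, take $\|x\|_2^2/2$. For $p<2$, take the prox function in Dorn et al. (their Appendix K).

Let $u$ be a uniform sign vector. Take $v=u$ for $p\ge2$, and $v=\sqrt d\,e_i$ with uniform $i$ for $p<2$. Both vectors have identity second moment. Moreover,

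$$\widehat L:=L\|v\|_p^2\|u\|_{\circ,*}^2=Ld^2/\Gamma_p.$$

First allow exact directional derivatives. At a point $x$, put

$$x^+=x-\frac{\langle\nabla f(x),v\rangle}{L\|v\|_p^2}v,\qquad\widehat g(x)=\langle\nabla f(x),u\rangle u.$$

Then $\mathbb E\widehat g(x)=\nabla f(x)$, and smoothness gives

$$\mathbb E\|\widehat g(x)\|_{\circ,*}^2=\|u\|_{\circ,*}^2\|\nabla f(x)\|_2^2\le2\widehat L\big(f(x)-\mathbb Ef(x^+)\big).\tag{13}$$

Start from $y_0=z_0=0$. With $\alpha_j=(j+1)/(2\widehat L)$ and fresh directions at each step, iterate

$$x_j=\frac{2z_{j-1}+(j-1)y_{j-1}}{j+1},\qquad y_j=x_j^+,\qquad\nabla\omega(z_j)=\nabla\omega(z_{j-1})-\alpha_j\widehat g(x_j).$$

Let $D_j=\omega(x^\star)-\omega(z_j)-\langle\nabla\omega(z_j),x^\star-z_j\rangle$. The mirror step satisfies

$$\alpha_j\langle\widehat g(x_j),z_{j-1}-x^\star\rangle\le\tfrac12\alpha_j^2\|\widehat g(x_j)\|_{\circ,*}^2+D_{j-1}-D_j.$$

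Convexity and $x_j-z_{j-1}=\frac{j-1}2(y_{j-1}-x_j)$ give

$$f(x_j)-f(x^\star)\le\tfrac{j-1}2\big(f(y_{j-1})-f(x_j)\big)+\langle\nabla f(x_j),z_{j-1}-x^\star\rangle.$$

Write $\epsilon_j=\mathbb Ef(y_j)-f(x^\star)$. Combining these inequalities with (13) yields

$$\frac{(j+1)^2}{4\widehat L}\epsilon_j+\mathbb ED_j\le\frac{j^2-1}{4\widehat L}\epsilon_{j-1}+\mathbb ED_{j-1}.$$

Telescoping gives $\epsilon_n\le2a_p\widehat L\|x^\star\|_p^2/n^2$. The first budget therefore achieves expected error $\varepsilon/6$.

For the second budget, restart from the current output after every $n=\lceil(8a_p\widehat L/\mu)^{1/2}\rceil$ steps. By strong convexity, each stage halves the expected squared distance to $x^\star$. After $i$ stages the expected error is at most $2^{-i}\mu R^2$.

Finally, replace each directional derivative by a forward difference with step $t>0$. Its error is at most $Ld^2t/2$. The maps $\nabla f$ and $(\nabla\omega)^{-1}$ are Lipschitz, and $\|\nabla f(0)\|_*\le LR$. For a fixed number of steps, the iterates thus stay bounded and converge to the exact ones as $t\to0$, uniformly over the class and the directions. A small fixed $t$ gives expected error at most $\varepsilon/3$ with three values per step. Markov's inequality gives success probability at least $2/3$. ∎
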